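# Paid Calibration under Unknown Dependence: A Short Proof of the Feasibility Classification

Claude

*Autonomous unpublished manuscript*

Technical note, January 2027

Prepared by an AI system and not externally reviewed.

## Abstract

A recent addendum of the B-Theory research programme classifies the calibration effort needed to certify a controller that can buy two dependent reference readings or abstain. We give a shorter proof of the entire classification. First, we reveal the latent reference errors to the learner, which removes the need for the likelihood of the observed record. Second, we count correct minus wrong reports. The second reference cannot increase this count in expectation, and this fact bounds both purchase probabilities directly. Finally, we merge the coverage and budget limits into one affine function. Both endpoint impossibilities, the no-training region and the matching sample-size bounds follow from the point where this function meets the coverage target. The argument also improves the lower-bound constant from $1/84$ to $16/625>1/40$ and recovers the exact interval frontier.

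## 1. Purpose and relation to previous work

The main result of [1], its Theorem 5, says when the required calibration sample size is zero, positive or infinite, and determines its order. The proof in [1], the only one known to us, has three stages. It computes the law of the sixteen observable records from the hidden-mode dynamics. It derives an interval frontier by eliminating six policy variables from a system of linear inequalities. It then tracks separate coverage and cost thresholds through a testing argument and a confidence-interval construction.

Here the first stage becomes a four-term sum (Lemma 1). The second becomes a cancellation between error patterns (Proposition 2). The third involves a single threshold (Theorem 4). No result of [1] is assumed.

Several ideas are retained from [1]: conditioning on the uninformative mode, the family of attaining policies, estimation from disagreements, and reduction to a two-point test. The only external tools are Hoeffding's inequality [2] and elementary properties of relative entropy [3]. The original proof needs both as well.

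## 2. Model and certification contract

### 2.1 One episode

We restate the model of [1]. The target $\theta$ is a fair bit. A primary sensor starts in a mode $L_0\in\{\mathsf H,\mathsf R,\mathsf U\}$ with law $\pi=(2/5,2/5,1/5)$. Its next mode $L_1$ is copied from $L_0$ with probability $3/4$ and is otherwise redrawn from $\pi$. The modes are independent of $\theta$.

Mode $\mathsf H$ transmits its input and mode $\mathsf R$ transmits the complement, each with an independent flip of probability $1/10$. Mode $\mathsf U$ outputs a fresh fair bit. The controller always sees two primary readings: $C$, from input $0$ in mode $L_0$, and $P$, from input $\theta$ in mode $L_1$.

There are also two references $Q_i=\theta\oplus F_i$. The error pair $F=(F_1,F_2)$ is independent of the target, the primary sensor and all coins. Its law on $(00,01,10,11)$ is

$$\mu_t=\left(\tfrac35+t,\ \tfrac15-t,\ \tfrac15-t,\ t\right),\qquad t\in\Theta=[0,T],\quad T=\tfrac1{25}.$$

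The references therefore disagree with probability

$$D(t)=\tfrac25-2t\ \ge\ D(T)=\tfrac8{25}.$$

Having seen $C$ and $P$, a policy may buy $Q_1$, and having seen $Q_1$, it may buy $Q_2$. It ends by abstaining or by *accepting*, that is, reporting a guess for $\theta$. Every choice may depend on private coins and on the readings seen so far. A policy is thus a mixture of finitely many decision trees.

### 2.2 Calibration and deployment

Fix a policy and condition on $L_1=m$. Let $C_m(t)$ be the probability of acceptance (the coverage), $E_m(t)$ the probability of a wrong report, and $N_m(t)$ the expected number of references bought. Fix $0<\gamma<3/4$, $0\le b\le2$ and $0<\delta<1/2$. Let $\mathcal F_t$ be the set of policies such that, for every $m$,

$$C_m(t)\ge\gamma,\qquad E_m(t)\le C_m(t)/10,\qquad N_m(t)\le b.$$

We call the middle inequality the *risk condition*.

A learner observes $(C,P,Q_1,Q_2)$ in $n$ independent episodes with the same unknown $t$. Using these records and its own coins, it outputs a policy $\widehat\varphi$ for fresh episodes. It is required that

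$$P_t\{\widehat\varphi\in\mathcal F_t\}\ge1-\delta\qquad\text{for every }t\in\Theta. \tag{PC}$$

Write $n^*$ for the least $n\ge0$ at which (PC) can be met, with $n^*=\infty$ if there is none.

## 3. Information in the calibration episodes

Let $\mathrm{KL}$ denote relative entropy with natural logarithms, and let $\mathrm{kl}(p,q)$ be its value for Bernoulli laws. Relative entropy adds over independent coordinates. The data-processing inequality [3, Lemma 1] gives $\mathrm{kl}(\nu(G),\nu'(G))\le\mathrm{KL}(\nu,\nu')$ for any probability laws $\nu,\nu'$ and any event $G$. For $p>q$, the function $\mathrm{kl}(p,q)$ increases in $p$ and decreases in $q$.

**Lemma 1 (testing bound).** Let $0<h\le T$, and let $G$ be an event determined by $n$ calibration episodes and the learner's coins. If $P_{T-h}(G)\ge1-\delta$ and $P_T(G)\le\delta$, then

$$\mathrm{kl}(1-\delta,\delta)\le\tfrac{625}{16}\,nh^2.$$

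*Proof.* The event depends on the $n$ error pairs and on further randomness that is independent of them and has the same law for all $t$. The facts above therefore give $\mathrm{kl}(1-\delta,\delta)\le n\,\mathrm{KL}(\mu_{T-h},\mu_T)$. Each entry of $\mu_{T-h}$ differs by $\pm h$ from the corresponding entry of $\mu_T=(16,4,4,1)/25$. By $\log x\le x-1$,

$$\mathrm{KL}(\mu_{T-h},\mu_T)\le\sum_f\frac{(\mu_{T-h}(f)-\mu_T(f))^2}{\mu_T(f)}=25h^2\left(\tfrac1{16}+\tfrac14+\tfrac14+1\right)=\tfrac{625}{16}h^2.\qquad\square$$

## 4. Exact decision frontier

**Proposition 2 (the second reference as a veto).** Fix $u\in\Theta$.

(a) Suppose a policy meets the risk condition at $u$ in mode $\mathsf U$, and put $c=C_{\mathsf U}(u)$. Then $c\le3/4$, and for $0\le t\le u$,

$$N_{\mathsf U}(t)\ge c\left(\frac43+\frac1{3D(u)}\right),\qquad C_{\mathsf U}(t)\le c\left(1-\frac{2(u-t)}{3D(u)}\right). \tag{1}$$

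(b) For every $c\in[0,3/4]$ there is a policy $V(c,u)$ that, in every mode and for all $0\le t\le u$, meets the risk condition and attains both bounds in (1).

*Proof.* Score $+1$ for a correct report, $-1$ for a wrong report and $0$ for abstention. The mean score is $C_m-2E_m$. The risk condition says exactly that the mean score is at least $4/5$ of the coverage.

(a) Condition throughout on $L_1=\mathsf U$. Let $\omega$ consist of $C$, $P$ and the policy's coins. It is independent of $(\theta,F)$, because $C$ does not involve $\theta$ and $P$ is a fresh bit. Since $\theta$ is fair, $W=(\omega,Q_1)$ is independent of $F$ and its law does not depend on $t$.

Let $B_i$ be the event that $Q_i$ is bought. Let $A$ be the event that the policy would accept if $Q_2$ equalled $Q_1$, and $A'$ the event that it would accept if they differed. All four events are determined by $W$, and $A,A'$ coincide outside $B_2$. Hence

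$$C_{\mathsf U}(t)=\Pr(A)-D(t)s,\qquad s:=\Pr(A)-\Pr(A')\le\Pr(B_2). \tag{2}$$

We now bound the mean score. Stopping before $Q_1$ contributes zero, since that choice and the resulting action depend only on $\omega$. On $B_1$, fix $W$ and recall that $\theta=Q_1\oplus F_1$.

- The patterns $01$ and $10$ give the same action and opposite targets. They are equally likely, so their contributions cancel.
- The patterns $00$ and $11$ also give the same action and opposite targets. Their probabilities differ by $3/5$, so together they contribute at most $\frac35 1_A$.

The risk condition at $u$ thus gives $\frac45c\le\frac35\Pr(A\cap B_1)$. So both $\Pr(A)$ and $\Pr(B_1)$ are at least $4c/3$, and in particular $c\le3/4$. By (2) at $u$,

$$\Pr(B_2)\ge s=\frac{\Pr(A)-c}{D(u)}\ge\frac{c}{3D(u)}.$$

Since $N_{\mathsf U}(t)=\Pr(B_1)+\Pr(B_2)$ and $C_{\mathsf U}(t)=c-2(u-t)s$, this proves (1).

(b) Ignore the primary readings. Buy $Q_1$ with probability $p_1=4c/3$, and otherwise abstain. If $Q_1$ is bought, buy $Q_2$ with probability $1/(4D(u))<1$, using an independent coin. Report $Q_1$ unless a purchased $Q_2$ contradicts it, in which case abstain.

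The overall probability of buying $Q_2$ is $p_2=c/(3D(u))$. In every mode the expected count is $p_1+p_2$ and the coverage is $p_1-D(t)p_2$. These are the two bounds in (1). A veto removes correct and wrong reports equally often, so the mean score is $\frac35p_1=\frac45c$. For $t\le u$ the coverage is at most $c$, so the risk condition holds. $\square$

The next statement is Theorem 3 of [1]. It is a by-product and is not used in Section 5.

**Corollary 3 (interval frontier).** Let $0\le l\le u\le T$ and $L=6/5+2l-8u$. One policy can meet the risk condition with coverage at least $\gamma\ge0$, in all modes and throughout $[l,u]$, exactly when $\gamma\le L/(8/5-8u)$. The least worst-case expected reference count is then $(13/5-8u)\gamma/L$.

*Proof.* At $t=l$, the coverage bound in (1) is $cL/(3D(u))$. Any such policy therefore has $c_0\le c\le3/4$, where $c_0=3D(u)\gamma/L$. This gives $\gamma\le L/(4D(u))$ and $N_{\mathsf U}\ge(4D(u)+1)\gamma/L$. When $c_0\le3/4$, the policy $V(c_0,u)$ is valid and attains this count. $\square$

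## 5. Certification lower bounds and attainable rates

### 5.1 One function governs both directions

Put

$$\kappa=\min\left(\frac34,\frac{8b}{19}\right),\qquad g(h)=\kappa\left(1-\frac{25h}{12}\right).$$

Because $D(u)\ge8/25$, the coefficients in (1) satisfy

$$\frac43+\frac1{3D(u)}\le\frac{19}8,\qquad\frac2{3D(u)}\le\frac{25}{12},$$

with equality at $u=T$. Proposition 2 now has two consequences.

**(A)** Every policy in $\mathcal F_T$ has $C_{\mathsf U}(T-h)\le g(h)$ for $0\le h\le T$. Indeed, part (a) at $u=T$ gives $c\le3/4$ and $19c/8\le b$, so $c\le\kappa$ in (1).

**(B)** For $0\le t\le u\le T$ and in every mode, $V(\kappa,u)$ meets the budget and the risk condition at $t$, with coverage at least $g(u-t)$.

### 5.2 Complete feasibility classification

**Theorem 4 (Theorem 5 of [1], with a larger lower bound).** Under (PC):

1. If $b\le19\gamma/8$, then $n^*=\infty$.

2. If $b>19\gamma/8$, the widths

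$$w_{\rm cov}=\frac{12}{25}\left(1-\frac{4\gamma}3\right),\qquad w_{\rm cost}=\frac{12}{25}\left(1-\frac{19\gamma}{8b}\right)$$

are positive. Let $w$ be their minimum. The condition $w\ge T$ is equivalent to $\gamma\le11/16$ and $b\ge57\gamma/22$, and it implies $n^*=0$. If $w<T$, then

$$\frac{\mathrm{kl}(1-\delta,\delta)}{84w^2}<\frac{16\,\mathrm{kl}(1-\delta,\delta)}{625w^2}\le n^*\le\left\lceil\frac{\log(2/\delta)}{2w^2}\right\rceil. \tag{3}$$

For $w<T$ and $\delta\le1/10$, it follows that $n^*$ is within absolute constant factors of $\log(1/\delta)/w^2$.

3. If $\gamma=3/4$ is allowed, then $n^*=\infty$ for every budget. If $\gamma>3/4$, then $\mathcal F_t$ is empty for every $t\in\Theta$.

The two widths expand to $\frac{16}{25}(\frac34-\gamma)$ and $\frac12(\frac{24}{25}-\frac{57\gamma}{25b})$, as in equation (13) of [1].

*Proof.* The claim for $\gamma>3/4$ is the bound $c\le3/4$ of Proposition 2. If $\gamma>\kappa$, then (A) with $h=0$ shows that $\mathcal F_T$ is empty, so $n^*=\infty$.

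Assume from now on that $0<\gamma\le\kappa$. The function $g$ is strictly decreasing and takes the value $\gamma$ at

$$w=\frac{12}{25}\left(1-\frac\gamma\kappa\right)\ge0.$$

In part 2 this is the stated minimum. The remaining cases of parts 1 and 3 have $\gamma=\kappa$, that is, $w=0$.

*Lower bound.* Suppose $w<T$ and a learner meets (PC) with $n\ge0$ episodes. For $w<h\le T$ we have $g(h)<\gamma$, so $\mathcal F_T$ and $\mathcal F_{T-h}$ are disjoint by (A). Apply Lemma 1 to $G=\{\widehat\varphi\in\mathcal F_{T-h}\}$ and let $h\downarrow w$:

$$0<\mathrm{kl}(1-\delta,\delta)\le\tfrac{625}{16}\,nw^2.$$

For $w=0$ this is a contradiction, which completes parts 1 and 3. For $w>0$ it is the lower bound in (3).

*Upper bound.* By (B), $V(\kappa,u)\in\mathcal F_t$ whenever $u\in\Theta$ and $t\le u\le t+w$.

If $w\ge T$, the choice $u=T$ works without data. The condition $w\ge T$ reads $\gamma\le11\kappa/12$, which means $\gamma\le11/16$ and $b\ge57\gamma/22$.

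If $0<w<T$, let $\widehat D$ be the fraction of calibration episodes with $Q_1\ne Q_2$. Hoeffding's inequality [2] for the mean of $n$ independent Bernoulli variables states that

$$P_t\{|\widehat D-D(t)|>w\}\le2e^{-2nw^2}.$$

This is at most $\delta$ when $n$ is the upper bound in (3). Outside this event, the number $(2/5-\widehat D+w)/2$ lies in $[t,t+w]$, and so does the point $u$ of $\Theta$ nearest to it. The learner that outputs $V(\kappa,u)$ therefore meets (PC).

*Order.* For $\delta\le1/10$ we have $1-\delta\ge\sqrt\delta$, so

$$\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}\delta\ge\frac25\log\frac1\delta.$$

Also $\log(2/\delta)\le2\log(1/\delta)$. Thus (3) places $n^*$ between $\log(1/\delta)/(100w^2)$ and $2\log(1/\delta)/w^2$. $\square$

## 6. Cost interpretation and scope

The learner above respects the budget on every training outcome, because each $V(\kappa,u)$ buys at most $b$ references in expectation at every $t$. In [1] the primary pair costs $.03$ and each reference costs $.08$. Calibration followed by $H$ deployment episodes therefore has unconditional expected charge at most

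$$.19n+H(.03+.08b).$$

The allowance for calibration failure in equation (17) of [1] is not needed for this learner.

Lemma 1 permits $G$ to depend on the hidden variables of the calibration episodes. The lower bound and both endpoint impossibilities thus persist if training reveals every target and every mode.

Propositions 1 and 2 of [1], on sufficiency and the information in the observed record, are separate results that we neither use nor reprove. We do not determine the exact value of $n^*$ or its optimal leading constant.

## 7. Attribution, reproducibility and review status

The model, the classification and the interval frontier are due to [1], which credits the model to an earlier internal report. The policy $V(c,u)$ is the attaining policy of [1] in different parameters. The independence of $Q_1$ from the error pair and the chi-square bound on relative entropy are also used there.

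The remaining ingredients have familiar sources. Revealing hidden variables to prove a lower bound is a standard use of the comparison of experiments [4]. The two-point change-of-measure method is classical; see [5, Lemma 1]. Linear scoring of errors and abstentions is standard in the reject-option literature [6]. It is folklore that two equally accurate binary witnesses do no better than one when an answer is compulsory, and [7] explains the independent case with error $1/5$. Wu and Rus [8] prove related sample-size bounds and a boundary obstruction for a different task, the certification of a fixed policy from labelled outcomes.

The contribution of this note is the shorter route. It uses the two-witness cancellation to bound each purchase probability, reduces both constraints to the function $g$, and shows that the observed-record likelihood can be bypassed.

All calculations can be checked by hand. The argument has not been checked by a proof assistant.
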